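\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{myDef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{SLIP: Sparse Lipschitz Interpolation and the Number of Neighbors Needed for Robust Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trained network can be replaced at test time by an interpolation of the stored features of a few training examples. The OTAD model of Gai, Wang and Zhang does this with nearest neighbors and a convex program, aiming to inherit the Lipschitz constant of an optimal transport map. We determine how many examples any model of this kind must retrieve. For $n$ training points in a Euclidean space of arbitrary dimension, the worst-case number needed to preserve the Lipschitz constant within a factor $D\ge2$ is
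\[
\Big(2+\frac{\log n}{\log D}\Big)^{\Theta(1)}\; n^{\Theta(1/(D^2\log D))}.
\]
The upper bound is attained by a new nonlinear rule, Sparse Lipschitz InterPolation (SLIP). It shows that Kirszbraun's extension theorem holds, up to a constant factor, when each value is computed from only $n^\varepsilon$ data points. The lower bound holds for every retrieval map fixed in advance and every way of combining the retrieved features. With a fixed number $K\ge2$ of neighbors, the best factor has exact order $n^{1/(K-1)}$, whereas the $K$ nearest neighbors admit no finite factor. A constant factor requires polynomially many neighbors even when they are chosen adaptively.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{deep} network can change its prediction under a perturbation too small to notice \cite{szegedy}. A bound on the Lipschitz constant rules this out by turning a classification margin into a certified radius. However, networks trained under such a bound tend to lose accuracy \cite{anil}.

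Gai, Wang and Zhang \cite{otad} proposed to obtain accuracy and regularity in separate steps. Their model, OTAD, trains a network without a Lipschitz constraint and stores the features of the $n$ training points, regarded as samples of an optimal transport map. At a query, it retrieves the $K$ nearest training points and solves a convex integration problem (CIP) on them. The answer is the value of some Lipschitz map through these $K$ points. But that map changes with the query, and a certificate needs one map for all queries. Kirszbraun's theorem \cite{kirszbraun} supplies such a map, at the cost of consulting all $n$ features. The approach therefore rests on one question: \emph{how many stored features must be read at a query for the whole inference map to be Lipschitz?}

In this paper, we answer this question. We call a rule's loss in the Lipschitz constant its distortion. Theorem~\ref{thm:main} gives the number of neighbors needed for distortion $D$, up to absolute constants in the exponent, for all $n$ and all $D\ge2$. Theorem~\ref{thm:fixed} gives the exact order of the distortion for each fixed $K$. Table~\ref{tab} lists the consequences. None of the bounds depends on the dimension of the inputs or of the features. To our knowledge, no rule with constant distortion and $o(n)$ neighbors was known in high dimension.

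\begin{table}[t]
\centering
\caption{Best worst-case distortion for $n$ training points, $n$ large.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Examples retrieved per query & Distortion\\
\hline
The $K<n$ nearest neighbors & $\infty$\\
Any $K$, with $K\ge2$ fixed & $\Theta_K(n^{1/(K-1)})$\\
$(\log n)^C$, with $C$ a large constant & $\Theta(\sqrt{\log n}/\log\log n)$\\
$n^{\varepsilon}$, with $\varepsilon\le1/2$ fixed & $\Theta(1/\sqrt{\varepsilon\log(1/\varepsilon)})$\\
All $n$ \cite{kirszbraun} & $1$\\
\hline
\end{tabular}
\end{table}

In detail, SLIP first finds, near each query, a scale at which the training set grows like a set of dimension $O(\log n/\log D)$. At that scale it forms a rough average of the features, built so that one short list of examples determines it accurately on a whole ball. A convex program then converts the rough average into a Lipschitz map. The main lower bound comes from the opposite observation. A steep linear function in a random direction looks flat on any small set of points, so a rule that reads few points cannot follow it.

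Section II reviews earlier work, and Section III defines the model. Section IV states the main theorems and constructs the rules. Section V proves the lower bounds and describes the limits of the results.

\section{Related works}
\subsection{Convex integration and Lipschitz interpolation}
Taylor \textit{et al.} \cite{taylor} characterized the samples of gradients of smooth convex functions. Paty \textit{et al.} \cite{paty} used this to estimate regular transport maps, and OTAD applies it to the neighbors of a query. Zaichyk \textit{et al.} \cite{zaichyk} compute an approximate Kirszbraun value at a single query, in time nearly linear in $n$ or exponential in the dimension. That value is compatible with the training data, but is not required to be compatible with the answers to other queries. Azagra \textit{et al.} \cite{agm} give a globally consistent formula involving all the data. Our convex program is a local variant of their formula, in the spirit of Lasry--Lions regularization \cite{ll}. A formulation of such formulas through variances appears in \cite{kz}.

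\subsection{Linear extension operators}
In Whitney extension theory, the number of data values used at one point is called the depth of an operator. Operators of bounded depth exist in several smoothness classes, with depth and norm depending on the dimension \cite{luli,fil}. For $n$ Euclidean points, Lee and Naor \cite{ln} obtain linear rules of distortion $O(\sqrt{\log n})$, without a bound on the depth. We borrow their idea of looking for a scale of slow growth. Weights that are independent of the features cannot give constant distortion \cite{naor}, so SLIP has to be nonlinear.

Covers of small multiplicity lead to sparse linear rules \cite{ls,basso}. At a single scale, Linial and Saks \cite{linial} construct covers with $\ell$ colors and relative diameter $O(n^{1/\ell}\log n)$. For fixed $K$ we must remove the logarithm and pass through all scales with only one extra neighbor. We do so with a weighted form of Papasoglu's minimal separator argument \cite{papasoglu}.

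\subsection{Hashing and local algorithms}
An exponent of order $1/D^2$ is familiar from Euclidean locality-sensitive hashing \cite{ai}, and expansion is a standard source of lower bounds there \cite{ptw}. Those results concern finding one near point. Our problem asks for consistency among all queries, and its exponent has an extra factor $1/\log D$. Our lists use correlated sampling by exponential clocks, as in \cite{li}.

Local Lipschitz filters repair a function given on a whole grid \cite{jr}. Lange \textit{et al.} \cite{lmv} repair a bounded scalar function under the Gaussian measure, and use a final smoothing to turn uniform closeness into an exact Lipschitz bound. Lemma~\ref{lem:scale} ends with a step of the same kind. In contrast to these works, we interpolate arbitrary scattered, vector-valued data exactly.

\section{Method background}
Norms are Euclidean, balls $B(x,\rho)$ are closed, and $\log$ is the natural logarithm. The letters $C,c$ denote positive absolute constants that may change between occurrences.

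\subsection{Convex integration}
Let $X\subset\R^d$ be finite. A feature map $z:X\to\R^d$ is \emph{$\cF_{0,L}$-integrable} if it is the restriction of the gradient of a convex $L$-smooth function. This is the class used in the experiments of \cite{otad}. Such a map is an optimal transport map and is $L$-Lipschitz. By \cite{taylor}, $z$ is $\cF_{0,L}$-integrable if and only if there are numbers $u_p$ with
\begin{equation}\label{eq:taylor}
u_p\ge u_q+\langle z(q),p-q\rangle+\frac{|z(p)-z(q)|^2}{2L}
\end{equation}
for all $p,q\in X$.

\subsection{Neighbor rules}
\begin{myDef}
A \emph{$K$-neighbor rule} for $X$ consists of sets $N(x)\subset X$ with $|N(x)|\le K$, for $x\in\R^d$, and a map $F(x;z)$ that depends on $z$ only through its restriction to $N(x)$. Both $N$ and $F$ are Borel and may depend on $X$ in any way.
\end{myDef}

\begin{myDef}
The rule has \emph{distortion} $D$ if, for every $L$ and every $\cF_{0,L}$-integrable $z$, the map $F(\cdot;z)$ equals $z$ on $X$ and is $DL$-Lipschitz on $\R^d$. It has \emph{strong distortion} $D$ if this holds for every $L$-Lipschitz $z$ with values in any Euclidean space.
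\end{myDef}

The sets $N(x)$ may come from the $l_2$ distance, a fixed learned metric, or any other device. The rule is not told $L$, just as OTAD raises $L$ until its program is feasible. Let $K(n,D)$ be the least $K$ such that every set of at most $n$ points, in every dimension, has a $K$-neighbor rule of distortion $D$. Let $D(n,K)$ be the infimum of the $D$ with $K(n,D)\le K$.

\subsection{Tools}
We use three classical results. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant \cite{kirszbraun}. Any $n$ Euclidean points have a map into $\R^{\lceil C\log n\rceil}$ that multiplies each distance by a factor in $[1/2,1]$ \cite{jl}. Lipschitz maps are differentiable almost everywhere, and two of them have equal derivatives almost everywhere on the set where they agree.

We also glue maps. Let $\varphi_\alpha\ge0$ be a locally finite family of locally Lipschitz weights on an open set, with $\Phi=\sum\varphi_\alpha\ge1/2$. Let $F_\alpha$ be locally Lipschitz on the support of $\varphi_\alpha$, and put $F=\sum\varphi_\alpha F_\alpha/\Phi$. Then $\Phi\nabla F=\sum\varphi_\alpha\nabla F_\alpha+\sum(F_\alpha-F)\otimes\nabla\varphi_\alpha$. Hence, almost everywhere and in operator norm,
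\begin{equation}\label{eq:glue}
\|\nabla F\|\le\max_\alpha\|\nabla F_\alpha\|+2\diam\{F_\alpha\}\sum_\alpha|\nabla\varphi_\alpha|,
\end{equation}
where $\alpha$ runs over the weights that are positive at the point.

\section{SLIP}
Our two main results are the following. In both, the upper bound holds for strong distortion, and the lower bound holds already for optimal transport data. Throughout,
\[
m=\frac{\log n}{\log D}.
\]

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $D\ge2$, with absolute implied constants,
\[
\log K(n,D)=\Theta\Big(\log(2+m)+\frac{m}{D^2}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:fixed}
For all $n\ge2$ and $K\ge2$,
\[
cK^{-3/2}\,n^{1/(K-1)}\le D(n,K)\le CK^2\,n^{1/(K-1)}.
\]
\end{theorem}

This section constructs the rules. The proofs of both theorems are completed in Section V.

\subsection{Smoothing by a convex program}
Let $d\ge2$ and $Z=d^{-1/2}\mathbb{Z}^d$, a grid whose cubes have diameter $1$. Write $Z(x,\rho)=Z\cap B(x,\rho)$. The oscillation of a map is the diameter of its image. The first lemma smooths a bounded map on the grid with no loss depending on $d$.

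\begin{lemma}\label{lem:smooth}
There is an operator that assigns to $x\in\R^d$ and a Euclidean-valued map $f$ on $Z(x,5)$ a convex combination $\cR f(x)$ of the values of $f$, with the following properties.
\begin{itemize}
\item[(a)] If $f$ is defined and has oscillation at most $\Omega$ on $Z(x,6)$, then $|\cR f(x)-\cR f(x')|\le4\Omega|x-x'|$ for $|x-x'|\le1$.
\item[(b)] If $f,f'$ have oscillation at most $\Omega$ and $|f-f'|\le\varepsilon$ on $Z(x,5)$, then $|\cR f(x)-\cR f'(x)|\le5\varepsilon+2\sqrt{\varepsilon\Omega}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For a probability vector $\lambda$ on a finite set $W\subset Z$, write $\bar p=\sum\lambda_pp$ and $\bar f=\sum\lambda_pf(p)$. For $M>0$, let
\begin{align*}
J_x(\lambda)={}&M^2\Big(\sum_p\lambda_p|p-x|^2+|\bar p-x|^2\Big)\\
&-\sum_p\lambda_p|f(p)-\bar f|^2 .
\end{align*}
On the simplex, $J_x$ is an affine function plus $M^2|\bar p|^2+|\bar f|^2$. So if $\lambda$ is a minimizer and $\lambda'$ is arbitrary, then
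\begin{equation}\label{eq:growth}
J_x(\lambda')-J_x(\lambda)\ge M^2|\Delta\bar p|^2+|\Delta\bar f|^2,
\end{equation}
where $\Delta$ denotes the change from $\lambda$ to $\lambda'$. All minimizers thus have the same $\bar f$. For $W=Z(x,3)$, call it $G_Mf(x)$. By uniqueness, it is continuous in $M$ and $f$. Let $G_0f(x)$ be the value of $f$ at a chosen grid point nearest to $x$.

\emph{The program is local.} Suppose that $W\supset Z(x,3)$ and that $f$ has oscillation at most $M$ on $W$. We show that every minimizer is supported in $Z(x,3)$, and so yields $G_Mf(x)$. A point mass within distance $1$ of $x$ has cost at most $2M^2$, and the variance term is at most $M^2$. Jensen's inequality therefore gives $2|\bar p-x|^2\le3$. Put $y=2x-\bar p$. Up to a constant independent of $p$, the derivative of $J_x$ in $\lambda_p$ is
\[
M^2|p-y|^2-|f(p)-\bar f|^2 .
\]
Every point $p$ of the support minimizes this expression over $W$. Some point of $Z(x,3)$ is within distance $1$ of $y$, so $|p-y|^2\le2$. Hence $|p-x|\le\sqrt2+\sqrt{3/2}<3$.

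\emph{Dependence on $x$.} Suppose that $|x-x'|\le1$ and that $f$ has oscillation at most $M$ on $Z(x,4)$. We may then use $W=Z(x,4)$ at both points. Adding (\ref{eq:growth}) for the two minimizers gives
\[
2M^2|\Delta\bar p|^2+2|\Delta\bar f|^2\le4M^2\langle x'-x,\Delta\bar p\rangle .
\]
Completing the square yields
\begin{equation}\label{eq:inx}
|G_Mf(x)-G_Mf(x')|\le M|x-x'|.
\end{equation}

\emph{Dependence on $f$.} In the setting of (b), the standard deviations of $f$ and $f'$ under any $\lambda$ are at most $\Omega$ and differ by at most $\varepsilon$. The two objectives thus differ by at most $2\varepsilon\Omega$. A minimizer for $f'$ is then within $4\varepsilon\Omega$ of optimal for $f$, and (\ref{eq:growth}) gives
\begin{equation}\label{eq:inf}
|G_Mf(x)-G_Mf'(x)|\le\varepsilon+2\sqrt{\varepsilon\Omega}.
\end{equation}
Under their hypotheses, (\ref{eq:inx}) and (\ref{eq:inf}) also hold for $M=0$.

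\emph{The choice of $M$.} Let $\chi_p(x)=\min\{1,(5-|p-x|)_+\}$ and define
\begin{align*}
\omega_f(x)&=\max_{p,q}|f(p)-f(q)|\min\{\chi_p(x),\chi_q(x)\},\\
A_tf(x)&=\int_1^2G_{ut}f(x)\,du,\qquad \cR f(x)=A_{\omega_f(x)}f(x).
\end{align*}
Note that $\omega_f(x)$ bounds the oscillation of $f$ on $Z(x,4)$. For $0\le t<t'$, the uniform distributions on $[t,2t]$ and $[t',2t']$ are at total variation distance at most $2(t'-t)/t'$. If $f$ has oscillation at most $t'$ on $Z(x,3)$, all the values $G_Mf(x)$ lie in a set of diameter $t'$. In that case
\begin{equation}\label{eq:inM}
|A_tf(x)-A_{t'}f(x)|\le2(t'-t).
\end{equation}

In (a), the numbers $\omega_f(x)$ and $\omega_f(x')$ are at most $\Omega$ and differ by at most $\Omega|x-x'|$. Apply (\ref{eq:inx}) at the point with the smaller one, and then (\ref{eq:inM}) at the other point. Each step costs at most $2\Omega|x-x'|$. In (b), $\omega_f(x)$ and $\omega_{f'}(x)$ differ by at most $2\varepsilon$. Apply (\ref{eq:inf}) with the smaller one, and then (\ref{eq:inM}) to the map with the larger one.
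\end{IEEEproof}

\subsection{Retrieval through correlated sampling}
The operator $\cR$ looks at exponentially many grid points. We next assign training points to grid points so that nearly all assignments in a ball come from one short list.

In this subsection, $D\ge8$, $d\ge\log(nD)$, $\delta=d^{-3}$ and $k\ge\log(6/\delta)$. The nonempty set $Y\subset\R^d$ has at most $n$ points and satisfies
\begin{equation}\label{eq:poly}
|Y\cap B(x,\rho)|\le(6\rho/D)^k\quad(x\in\R^d,\ \rho\ge D).
\end{equation}
Let $P=\{p\in Z:\dist(p,Y)\le7D\}$.

\begin{lemma}\label{lem:list}
There are maps $h_1,\dots,h_T:P\to Y$ with $|h_t(p)-p|\le15D$, and nonempty sets $S(a)\subset Y\cap B(a,16D)$ for $a\in P$, such that $|S(a)|\le d^Ce^{49k/D^2}$ and
\[
|\{t:h_t(p)\notin S(a)\}|\le\delta T\quad(a,p\in P,\ |a-p|\le7).
\]
\end{lemma}

\begin{IEEEproof}
Let $\sigma=D/\sqrt k$, and let $\gamma_p$ be the density of $\mathcal N(p,\sigma^2I)$. Let $q_y(p)>0$ be the $\gamma_p$-measure of the Voronoi cell of $y\in Y$. For $|a-p|\le7$, the Cauchy--Schwarz inequality on each cell gives
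\begin{equation}\label{eq:chi}
\sum_y\frac{q_y(p)^2}{q_y(a)}\le\int\frac{\gamma_p^2}{\gamma_a}=e^{|p-a|^2/\sigma^2}\le e^{49k/D^2}.
\end{equation}
Draw independent exponential variables $E_y$ of mean $1$. Put $\beta=6\delta^{-1}e^{49k/D^2}$ and
\[
h(p)=\arg\min_y\frac{E_y}{q_y(p)},\qquad \mathcal L(a)=\{y:E_y\le\beta q_y(a)\}.
\]
Then $h(p)$ has law $q(p)$, and the minimum is an exponential variable of mean $1$ independent of $h(p)$. For a fixed pair $a,p$, each of the following three failures has probability at most $\delta/6$.

The first is $h(p)\notin\mathcal L(a)$. The mean of $E_{h(p)}/q_{h(p)}(a)$ is the left side of (\ref{eq:chi}), so Markov's inequality applies.

The second is $|\mathcal L(a)|>6\beta/\delta$. Here we use $\E|\mathcal L(a)|\le\beta$.

The third is $|h(p)-p|>15D$. Take $y_0\in Y$ with $|y_0-p|\le7D$, and let $\rho=|y-p|\ge15D$. If $p+\sigma g$ lies in the cell of $y$, then
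\[
2\sigma\langle g,y-y_0\rangle\ge\rho^2-|y_0-p|^2\ge\tfrac{\rho}{2}|y-y_0|.
\]
Thus $q_y(p)\le e^{-k\rho^2/(32D^2)}$. Summing over shells of width $D$ and using (\ref{eq:poly}), the failure probability is at most
\[
\sum_{j\ge15}\big(6(j+1)e^{-j^2/32}\big)^k\le e^{-k}\le\delta/6,
\]
because the sum for $k=1$ is less than $1/e$.

Take $T$ independent copies $(h_t,\mathcal L_t)$. By Hoeffding's inequality, a given pair fails in more than $\delta T$ copies with probability at most $e^{-\delta^2T/2}$. Also $|P|\le n(15D\sqrt d)^d\le e^{Cd^2}$. With $T=\lceil Cd^8\rceil$, there is therefore an outcome in which every pair fails in at most $\delta T$ copies. Fix it.

Whenever $|h_t(p)-p|>15D$, replace $h_t(p)$ by a point of $Y$ nearest to $p$. Let $S(a)$ consist of a point of $Y$ nearest to $a$, together with the points of $B(a,16D)$ that lie in some list $\mathcal L_t(a)$ of size at most $6\beta/\delta$. Then $|S(a)|\le1+6T\beta/\delta$, and $h_t(p)\in S(a)$ in every copy that does not fail.
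\end{IEEEproof}

\begin{lemma}\label{lem:scale}
On $U=\{x:\dist(x,Y)<6D\}$ there is a rule $F_Y$ that reads at most $d^Ce^{49k/D^2}$ points of $Y\cap B(x,17D)$, chosen independently of the features, and outputs a convex combination of their features. If $z$ is $L$-Lipschitz on $Y$, then $F_Y$ is locally Lipschitz and $\|\nabla F_Y\|\le CDL$.
\end{lemma}

\begin{IEEEproof}
Define the rough average $f(p)=T^{-1}\sum_tz(h_t(p))$ on $P$. For $a\in P$ and $p\in P\cap B(a,7)$, define $f_a(p)$ by the same formula, with each $h_t(p)\notin S(a)$ replaced by a fixed element of $S(a)$. Thus $f_a$ reads only $S(a)$. All the training points involved lie in $B(a,16D)$. So on $P\cap B(a,7)$, both $f$ and $f_a$ have oscillation at most $\Omega=32DL$, and $|f-f_a|\le\delta\Omega$.

Triangulate each cube of $Z$ by ordering the coordinates, and let $\theta_a$ be the piecewise affine hat function of the vertex $a$. These functions sum to $1$, at most $d+1$ are positive at any point, and $\theta_a$ is supported in $B(a,1)$. Each barycentric coordinate involves at most two coordinates, with coefficients $\pm\sqrt d$, so $|\nabla\theta_a|\le\sqrt{2d}$. Set
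\[
F_Y(x)=\sum_a\theta_a(x)\,\cR f_a(x).
\]
For $x\in U$ and $|x-a|\le1$, we have $Z(x,6)\subset P\cap B(a,7)$. Lemma~\ref{lem:smooth} gives $\|\nabla\cR f_a\|\le4\Omega$ and $|\cR f_a(x)-\cR f(x)|\le7\sqrt\delta\,\Omega$. The value $\cR f(x)$ is never computed, but it shows that the pieces nearly agree. By (\ref{eq:glue}),
\[
\|\nabla F_Y\|\le4\Omega+28d^{-3/2}(d+1)\sqrt{2d}\,\Omega\le CDL .
\]
The rule reads at most $d+1$ of the sets $S(a)$.
\end{IEEEproof}

\subsection{SLIP for arbitrary training sets}
\begin{theorem}\label{thm:slip}
For $n\ge2$ and $D\ge8$, every set $X$ of at most $n$ Euclidean points has a $K$-neighbor rule of strong distortion $CD$ with
\[
K\le(\log nD)^C\,n^{98/(D^2\log D)}.
\]
Its output is a convex combination of the retrieved features, and $N(x)\subset B(x,C\sqrt D\dist(x,X))$.
\end{theorem}

\begin{IEEEproof}
\emph{Reducing the dimension.} Let $d=\lceil C\log(nD)\rceil$. Map $X$ into $\R^d$ as in Section III-C, and extend this map to a $1$-Lipschitz map $\phi$ on the whole input space. A rule for $\phi(X)$, composed with $\phi$, is a rule for $X$ with at most twice the strong distortion. The bound on the retrieval radius changes only by a constant factor, by the triangle inequality through a point of $X$ nearest to $x$. So assume $X\subset\R^d$.

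\emph{Finding a scale of slow growth.} Put $k=2m+\log(6d^3)$ and fix $s>0$. For $y\in X$, choose an integer $j(y)\ge0$ that maximizes
\[
2^{-kj}\,|X\cap B(y,2^js)|.
\]
The value at $j=0$ is at least $1$, so $2^{j(y)}\le n^{1/k}\le\sqrt D$. Let $X_{s,j}=\{y:j(y)=j\}$, discarding empty classes, and put $R=2^js$. For $y\in X_{s,j}$ and $\rho\ge R$, maximality gives
\begin{equation}\label{eq:slow}
|X\cap B(y,\rho)|\le(2\rho/R)^k\,|X\cap B(y,R)|.
\end{equation}

Let $Y$ be a maximal subset of $X_{s,j}$ with pairwise distances greater than $2R$. Consider a ball $B(x,\rho)$ with $\rho\ge R$ that meets $Y$. Among the points of $Y$ in it, let $y$ minimize $|X\cap B(y,R)|$. The balls of radius $R$ around these points are disjoint and lie in $B(y,3\rho)$. By (\ref{eq:slow}), $|Y\cap B(x,\rho)|\le(6\rho/R)^k$.

After rescaling by $D/R$, this is (\ref{eq:poly}). Lemma~\ref{lem:scale} gives a map $F_{s,j}$ with $\|\nabla F_{s,j}\|\le CDL$ that reads points within $17R\le17\sqrt D\,s$ of the query. It is defined wherever $\dist(x,X_{s,j})\le3s$, since there $\dist(x,Y)\le5R$.

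\emph{Gluing the scales.} Let $r=\dist(x,X)>0$. For $s\in\{2^i:i\in\mathbb Z\}$, give $F_{s,j}$ the weight
\[
\Big(1-\Big|\log_2\frac{2r}{s}\Big|\Big)_+\Big(1-\frac{\dist(x,X_{s,j})}{3s}\Big)_+ .
\]
The first factors sum to $1$ over $s$ and vanish unless $r<s<4r$. For each such $s$, one of the second factors is at least $2/3$. So the weights sum to at least $2/3$. At most $C\log D$ of them are positive, and each has gradient at most $C/r$.

Let $F$ be the weighted average. It reads points within $68\sqrt D\,r$ of $x$, so (\ref{eq:glue}) gives
\[
\|\nabla F\|\le CDL+CL\sqrt D\log D\le CDL.
\]
On $X$, set $F=z$ and $N(x)=\{x\}$. The bound on the retrieval radius makes $F$ continuous at these finitely many points, so $F$ is $CDL$-Lipschitz. It reads at most $C(\log D)d^Ce^{49k/D^2}\le d^Ce^{98m/D^2}$ features.
\end{IEEEproof}

The guarantee is automatically local. Let a rule have strong distortion $D$. On the set where $N(x)=S$, its output is unchanged when $z$ is replaced by a Kirszbraun extension of $z|_S$. Hence
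\[
\|\nabla F(x;z)\|\le D\Lip(z|_{N(x)})\quad\text{almost everywhere}.
\]
For SLIP, a singularity of the transport map outside the retrieval radius therefore has no effect on the bound. This is the local Lipschitz property sought in \cite{otad}.

\subsection{A fixed number of neighbors}
OTAD uses about ten neighbors. In this range a linear rule has the optimal order.

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Put $\ell=K-1$ and $b=(3n)^{1/\ell}$. For $t\in\mathbb Z$, let $s_t=2^{-t/\ell}$ and $R_t=6\ell bs_t$. Given $S\subset X$, join two points of $X\setminus S$ when their distance is at most $s_t$. Call $S$ \emph{$t$-separating} if every component of this graph has diameter at most $2R_t$. The set $X$ itself is $t$-separating. We first construct $t$-separating sets $S_t$ such that no point belongs to $\ell$ consecutive ones.

Fix $t_0$ with $R_{t_0}\ge\diam X$. Let $S_t=\emptyset$ for $t<t_0$, and give every point the weight $w_{t_0}=1$. For $t\ge t_0$, let $S_t$ be a $t$-separating set of least $w_t$-weight. Put $w_{t+1}=bw_t$ on $S_t$ and $w_{t+1}=1$ elsewhere. We claim that
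\begin{equation}\label{eq:inv}
w_t(X\cap B(x,R_t))\le2n\quad(x\in X,\ t\ge t_0).
\end{equation}
This holds for $t_0$. Assume it for $t$. Since $1-2^{-1/\ell}\ge1/(2\ell)$, we have $R_t-R_{t+1}\ge3bs_t$. So at least $2b$ disjoint shells of width $s_t$ fit between these radii. One of them,
\[
H=\{y\in X:\rho<|y-x|\le\rho+s_t\},
\]
has weight at most $n/b$. The set $(S_t\setminus B(x,\rho))\cup H$ is $t$-separating, because each component of its complement lies in $B(x,\rho)$ or in a component of $X\setminus S_t$. By minimality, $w_t(S_t\cap B(x,\rho))\le n/b$. As $\rho\ge R_{t+1}$, this proves (\ref{eq:inv}) for $t+1$. A point in $\ell$ consecutive sets would reach weight at least $b^\ell=3n$, which (\ref{eq:inv}) forbids.

Now choose a representative in each component of $X\setminus S_t$. Let
\[
\varphi_t(x)=\big(1-3\dist(x,X\setminus S_t)/s_t\big)_+ .
\]
On the support of $\varphi_t$, let $a_t(x)$ be the representative of the component nearest to $x$. It is locally constant there, since distinct components are more than $s_t$ apart.

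For $r=\dist(x,X)>0$, put $\tau=-\ell\log_2(6r)$. Let $\chi(u)=(\min\{1,2u,2(K-u)\})_+$. Define $F(x)$ as the average of the values $z(a_t(x))$ with weights $\chi(\tau-t)\varphi_t(x)$, and set $F=z$ on $X$.

Since $\chi$ vanishes outside $(0,K)$, at most $K$ weights are positive, and their scales satisfy $6r\le s_t\le24r$. Also $\chi(\tau-t)=1$ for $\ell$ consecutive values of $t$. For one of these, a given nearest point of $X$ lies outside $S_t$, and the weight is at least $1/2$. All retrieved points are within $C\ell br$ of $x$, so $F$ is continuous on $X$. At most two of the factors $\chi(\tau-t)$ vary at a time, so the norms of the gradients of the weights sum to at most $C\ell/r$. By (\ref{eq:glue}), $F$ is $C\ell^2b\Lip(z)$-Lipschitz.
\end{IEEEproof}

\section{Optimality results}
In this section, we show that neither construction can be essentially improved. We also compare with nearest neighbors and with adaptive retrieval.

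\subsection{Reduction to scalar labels}
Let $X\subset\R^d$, and regard it as the subset $X\times\{0\}$ of $\R^{d+1}$. For labels $\zeta:X\to\R$, define the features $z(p,0)=(p,\zeta(p))$. With $u_p=|p|^2/2$, condition (\ref{eq:taylor}) holds for $L=1+\Lip(\zeta)^2$. Given a rule of distortion $D$, let $f(x;\zeta)$ be the last coordinate of $F((x,0);z)$. Then $f(x;\cdot)$ reads only $N(x)$, and
\begin{equation}\label{eq:scalar}
f(\cdot;\zeta)|_X=\zeta,\qquad\Lip f(\cdot;\zeta)\le D\big(1+\Lip(\zeta)^2\big).
\end{equation}
We prove the lower bounds for such scalar rules.

\subsection{Nearest neighbors give no Lipschitz guarantee}
\begin{proposition}\label{prop:knn}
For $n$ distinct points on a circle and $K<n$, no rule that retrieves the $K$ nearest neighbors has finite distortion. Moreover, $K(n,D)\ge2$ for $n\ge2$.
\end{proposition}

\begin{IEEEproof}
Let $I_p$ be the set of $x$ at which $f(x;\cdot)$ does not depend on $\zeta(p)$. It is closed, by continuity in $x$. No $x$ lies in every $I_p$, because the constant label $t$ gives $|f(x;t)-t|\le D\dist(x,X)$.

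Let $X$ lie on the unit circle. For every $\varepsilon>0$, the point $p$ is the unique farthest training point from $-\varepsilon p$, so $-\varepsilon p\in I_p$. The center then lies in every $I_p$, a contradiction. If $K=1$ and $X=\{0,1\}\subset\R$, then $I_0$ and $I_1$ are disjoint nonempty closed sets covering $\R$, which is impossible.
\end{IEEEproof}

This applies to OTAD with $l_2$ neighbors, whichever solver or network processes them.

\subsection{The exponent of SLIP is optimal}
\begin{theorem}\label{thm:lower}
For $n\ge2$ and $D\ge2$, we have $\log(3K(n,D))\ge cm/D^2$.
\end{theorem}

\begin{IEEEproof}
Let $\beta\ge1$ be an absolute constant chosen below. Let $X$ be a maximal $1$-separated subset of $B(0,2\beta D)\subset\R^d$. Comparing volumes gives $|X|\le(5\beta D)^d$. Put $\kappa=\sqrt{\log(3K)}$. It suffices to prove $\kappa^2\ge cd/D^2$. Indeed, we can then take the largest $d$ with $(5\beta D)^d\le n$, and the theorem is trivial if this $d$ is $0$.

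Set $\sigma=\beta D/\sqrt d$ and $\tau=\sigma\kappa/\sqrt d$. If $\sigma>1$ or $\kappa>\sqrt d$, there is nothing to prove. So assume $\tau\le\sigma\le1$. Let $g,\xi$ be independent standard Gaussian vectors, and put
\[
\zeta_g(x)=\langle g,x\rangle/\kappa,\qquad x_t=\sigma\xi+tg\quad(0\le t\le\tau).
\]
Let $p(x)$ be a point of $X$ nearest to $x$. Let $s(x,g)$ be the Lipschitz constant of $\zeta_g$ on $N(x)\cup\{p(x),x\}$, a set of at most $3K$ points. The constants $C$ below do not depend on $\beta$.

\emph{The labels look flat.} Write $g=u+g'$ with $u=tx_t/(\sigma^2+t^2)$. Then $g'$ is a centered Gaussian vector with covariance at most $I$, independent of $x_t$. The vector $u$ is also centered Gaussian, with $\E|u|^2\le d\tau^2/\sigma^2=\kappa^2$. Given $x_t$, we have
\[
\kappa\,s(x_t,g)\le|u|+\max_e|\langle g',e\rangle|,
\]
where $e$ runs over at most $9K^2$ fixed unit vectors. The Gaussian tail bound and a union bound give
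\begin{equation}\label{eq:flat}
\E\,s(x_t,g)^4\le C.
\end{equation}

\emph{The rule must be flat.} For $S\subset X$, let $\zeta^S$ extend $\zeta_g|_S$ to $X$ with the same Lipschitz constant. The Lipschitz functions $f(\cdot;\zeta_g)$ and $f(\cdot;\zeta^S)$ agree wherever $N(x)\subset S$. There are finitely many $S$, so (\ref{eq:scalar}) gives, for each $g$ and almost every $x$,
\[
|\nabla f(x;\zeta_g)|\le D\big(1+s(x,g)^2\big).
\]
Given $g$, each $x_t$ has a density. By Fubini's theorem we may integrate this bound along the path. Cauchy--Schwarz and (\ref{eq:flat}) then give
\begin{equation}\label{eq:rise}
\E|f(x_\tau;\zeta_g)-f(x_0;\zeta_g)|\le CD\tau\sqrt d=\frac{C\beta D^2\kappa}{\sqrt d}.
\end{equation}

\emph{The rule must follow the labels.} Taking $S=N(x)\cup\{p(x)\}$ and comparing with the value at $p(x)$, we get
\[
|f(x;\zeta_g)-\zeta_g(x)|\le2D\big(1+s(x,g)^2\big)\dist(x,X).
\]
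Here $\dist(x,X)\le1+(|x|-2\beta D)_+$. We have $\E|x_t|\le\sigma\sqrt{2d}\le2\beta D$, and the variance of $|x_t|$ is at most $2$ by the Gaussian Poincar\'e inequality. So $\E\dist(x_t,X)^2\le6$, and by (\ref{eq:flat}),
\begin{equation}\label{eq:follow}
\E|f(x_t;\zeta_g)-\zeta_g(x_t)|\le CD.
\end{equation}

Finally, $\E[\zeta_g(x_\tau)-\zeta_g(x_0)]=\tau d/\kappa=\beta D$. Together with (\ref{eq:rise}) and (\ref{eq:follow}), this gives
\[
\beta D\le2CD+C\beta D^2\kappa/\sqrt d .
\]
Choosing $\beta=4C$ yields $\kappa\ge\sqrt d/(2CD)$.
\end{IEEEproof}

\subsection{Few neighbors meet a topological obstruction}
We linearize the rule by averaging, an idea that goes back to Lindenstrauss \cite{lind}, and then use the Brouwer degree.

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Let $Q=[0,A]^K$ for an integer $A\ge1$, and let $X=\mathbb Z^K\cap\partial Q$. Then $|X|\le2K(A+1)^{K-1}$. For $T>0$ and a standard Gaussian vector $(g,g_0)\in\R^K\times\R$, define
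\[
\big(\pi(x),T\omega(x)\big)=\E\big[(g,g_0)\,f(x;\langle g,\cdot\rangle+Tg_0)\big].
\]
This map equals $(p,T)$ at each $p\in X$. By (\ref{eq:scalar}) and Cauchy--Schwarz in each direction, its Lipschitz constant is at most
\[
D\big(\E(1+|g|^2)^2\big)^{1/2}\le D(K+2)=:\Lambda .
\]
Hence $\omega\to1$ uniformly on $Q$ as $T\to\infty$. Also $|\pi(x)-x|\le(\Lambda+1)\sqrt K/2$ on $\partial Q$.

The factor $f$ depends on $(g,g_0)$ only through its projection onto the span of the vectors $(p,T)$ with $p\in N(x)$. The orthogonal component is independent and centered, so the expectation lies in this span. For large $T$, the map $\pi/\omega$ is therefore continuous on $Q$ and sends $x$ into the affine hull of $N(x)$. Its image lies in finitely many affine subspaces of dimension at most $K-1$, and has empty interior.

If $A>(\Lambda+1)\sqrt K$ and $T$ is large, then $\pi/\omega$ moves every point of $\partial Q$ by less than $A/2$. It then has degree $1$ at all points near the center of $Q$, so its image has an interior point. Thus $A\le(\Lambda+1)\sqrt K$.

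Take the largest $A$ with $2K(A+1)^{K-1}\le n$. Since $(2K)^{1/(K-1)}\le4$ and $D\ge1$, we obtain $n^{1/(K-1)}\le4(A+2)\le CK^{3/2}D$. If no such $A\ge1$ exists, then $n^{1/(K-1)}<8$ and the bound is trivial.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $K=K(n,D)$, which is at least $2$ by Proposition~\ref{prop:knn}. Theorem~\ref{thm:lower} gives $\log K\ge cm/D^2$. Theorem~\ref{thm:fixed} gives
\[
\log n\le K\log(CK^{3/2}D)\le CK^2\log D,
\]
so $\log K\ge c\log(2+m)$. This proves the lower bound.

For the upper bound, fix a large constant $C_0$. If $D\ge C_0(1+m)^3$, apply Theorem~\ref{thm:fixed} with $\lceil3m\rceil+1$ neighbors. The distortion is at most $C(1+m)^2D^{1/3}\le D$.

If $C_0\le D<C_0(1+m)^3$, then $\log(nD)=(1+m)\log D\le C(1+m)^2$. Theorem~\ref{thm:slip}, applied with $D/C$ in place of $D$, gives $K\le(2+m)^Ce^{Cm/D^2}$.

If $D<C_0$, read all $n$ features and use the explicit Kirszbraun extension of \cite{agm}. In this range $\log n\le Cm/D^2$.
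\end{IEEEproof}

\subsection{Adaptive retrieval still needs polynomially many neighbors}
An \emph{adaptive} rule reads at most $K$ features one at a time. Each choice is a Borel function of the query and of the features already read. We also let the rule know $L$. By scaling, we may take $L=10$.

\begin{theorem}\label{thm:adaptive}
Let $n\ge2$ and $D\ge2$. Suppose that every set of at most $n$ points has an adaptive rule that interpolates and is $10D$-Lipschitz for all $\cF_{0,10}$-integrable features. Then $\log(DK)\ge cm/D^4$.
\end{theorem}

\begin{IEEEproof}
As in Section V-A, we obtain a scalar rule $f$ that interpolates and is $10D$-Lipschitz for all $3$-Lipschitz labels. Put
\[
T=2\lceil21D\rceil,\quad\rho=T+1,\quad r=\frac1{20D},\quad\eta=\frac{r^2}{16\rho^2},
\]
and $A=32/\eta$. Let $X$ be a maximal $1$-separated subset of $B(0,A)\subset\R^d$, so that $|X|\le D^{Cd}$.

For $x\in B(0,A)$ and $t=0,\dots,T$, define the cone $\zeta_{t,x}(p)=(t-|p-x|)_+$ and the output $v_t(x)=f(x;\zeta_{t,x})$. Comparison with a nearest training point gives
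\begin{equation}\label{eq:cone}
v_T(x)-v_0(x)\ge T-1-20D>T/2 .
\end{equation}
Let $M(x)$ consist of the points of $B(x,\rho)$ that are read in any of these $T+1$ runs. Then $|M(x)|\le\rho K$.

We claim that $M(x)$ meets $M(y)$ whenever $x,y\in B(0,A)$ and $|x-y|\le r$. Suppose not, and consider the runs that produce $v_t(x)$ and $v_{t+1}(y)$. A point read by both is farther than $T$ from $x$ and $y$, so both cones vanish there. The two cones differ by at most $2$ everywhere, and $X$ is $1$-separated. The labels read in the two runs therefore form one $3$-Lipschitz function, which extends to $X$. The extension reproduces both runs, so $|v_t(x)-v_{t+1}(y)|\le10Dr=1/2$. The same holds with $x$ and $y$ exchanged. Alternating between them $T$ times contradicts (\ref{eq:cone}).

Let $V_p=\{x\in B(0,A):p\in M(x)\}$, a subset of $B(p,\rho)$. Let $\gamma$ be the density of $\mathcal N(0,r^2I/(4d))$, which gives mass at least $3/4$ to $B(0,r)$. By the claim,
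\[
\sum_p\iint_{V_p\times V_p}\gamma(x-y)\,dx\,dy\ge\tfrac34\vol B(0,A-1).
\]
For $u(x)=e^{-d|x-p|^2/(8\rho^2)}$, a Gaussian integral gives, on $B(p,\rho)$,
\[
\gamma*u=(1+\eta)^{-d/2}u^{1/(1+\eta)}\le e^{-d\eta/4}e^{d\eta/8}\,u .
\]
By the Schur test, the $p$-th double integral is at most $e^{-d\eta/8}\vol V_p$. Since $\sum_p\vol V_p\le\rho K\vol B(0,A)$,
\[
\rho K\ge\tfrac34(1-1/A)^de^{d\eta/8}\ge\tfrac34e^{d\eta/16}.
\]
Here $\eta\ge c/D^4$ and $\rho\le CD$. Take $d=\lfloor m/C\rfloor$; the theorem is trivial if this is $0$.
\end{IEEEproof}

\subsection{Scope of the results}
Our rules return a Lipschitz map, which is what a certificate needs, but not in general a gradient of a convex function. This cannot be avoided when $K<n$. Take $X=\{e_1,\dots,e_n\}\subset\R^n$ and $e_j\notin N(0)$. Let $z(e_i)=e_i$ for $i\ne j$, and $z(e_j)=e_j-t(1,\dots,1)$. Condition (\ref{eq:taylor}) holds with equal potentials and large $L$. But $F(0)$ does not depend on $t$, so $\langle F(e_j)-F(0),e_j\rangle<0$ for large $t$, and $F$ is not monotone.

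The theorems count the features read, not the running time, and the logarithmic overhead of SLIP is large. The lower bounds concern deterministic rules and worst-case training sets. They limit Lipschitz certificates for the feature map, and do not by themselves produce an attack on a trained classifier.

\section{Conclusion and discussion}
We determined the cost of building a Lipschitz model from retrieved examples. The plan behind OTAD can be carried out in every dimension, with a constant loss and $n^\varepsilon$ neighbors. In the worst case, it cannot be carried out with the nearest neighbors, and a constant loss cannot be reached with $n^{o(1)}$ neighbors of any kind. Three questions remain.

\textbf{Fast inference}: SLIP reads few features but solves a large convex program. Can the trade-off of Theorem~\ref{thm:main} be achieved in query time, with polynomial preprocessing?

\textbf{The value of adaptivity}: For fixed $D$ and large $n$, the best exponent of an adaptive rule lies between $c/(D^4\log D)$ and $C/(D^2\log D)$. We do not know which end is correct, or how much randomization can help.

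\textbf{Structured training sets}: Lemma~\ref{lem:scale} uses only the growth exponent of the data at the chosen scale. Measuring this exponent for real datasets and learned metrics would show how far they are from the worst case.

\begin{thebibliography}{99}
\bibitem{szegedy} C. Szegedy \textit{et al.}, ``Intriguing properties of neural networks,'' in \emph{Proc. ICLR}, 2014.
\bibitem{anil} C. Anil, J. Lucas, and R. Grosse, ``Sorting out Lipschitz function approximation,'' in \emph{Proc. ICML}, 2019.
\bibitem{otad} K. Gai, S. Wang, and S. Zhang, ``OTAD: An optimal transport-induced robust model for agnostic adversarial attack,'' arXiv:2408.00329, 2024.
\bibitem{kirszbraun} M. D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol. 22, 1934.
\bibitem{taylor} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol. 161, 2017.
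\bibitem{paty} F.-P. Paty, A. d'Aspremont, and M. Cuturi, ``Regularity as regularization: Smooth and strongly convex Brenier potentials in optimal transport,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{zaichyk} H. Zaichyk, A. Biess, A. Kontorovich, and Y. Makarychev, ``Efficient Kirszbraun extension with applications to regression,'' arXiv:1905.11930, 2019.
\bibitem{agm} D. Azagra, E. Le Gruyer, and C. Mudarra, ``Kirszbraun's theorem via an explicit formula,'' arXiv:1810.10288, 2018.
\bibitem{ll} J.-M. Lasry and P.-L. Lions, ``A remark on regularization in Hilbert spaces,'' \emph{Israel J. Math.}, vol. 55, 1986.
\bibitem{kz} A. Kratsios and P. Zimmermann, ``A computationally-efficient closed-form $C^{s,1}$-extension formula,'' arXiv:2610.12239, 2026.
\bibitem{luli} G. K. Luli, ``$C^{m,\omega}$ extension by bounded-depth linear operators,'' \emph{Adv. Math.}, vol. 224, 2010.
\bibitem{fil} C. Fefferman, A. Israel, and G. K. Luli, ``The structure of Sobolev extension operators,'' arXiv:1206.1979, 2012.
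\bibitem{ln} J. R. Lee and A. Naor, ``Extending Lipschitz functions via random metric partitions,'' \emph{Invent. Math.}, vol. 160, 2005.
\bibitem{naor} A. Naor, ``Impossibility of almost extension,'' arXiv:2009.11373, 2020.
\bibitem{ls} U. Lang and T. Schlichenmaier, ``Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions,'' \emph{Int. Math. Res. Not.}, 2005.
\bibitem{basso} G. Basso, ``Lipschitz extension theorems with explicit constants,'' arXiv:2310.13554, 2023.
\bibitem{linial} N. Linial and M. Saks, ``Low diameter graph decompositions,'' \emph{Combinatorica}, vol. 13, 1993.
\bibitem{papasoglu} P. Papasoglu, ``Uryson width and volume,'' \emph{Geom. Funct. Anal.}, vol. 30, 2020.
\bibitem{ai} A. Andoni and P. Indyk, ``Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions,'' in \emph{Proc. FOCS}, 2006.
\bibitem{ptw} R. Panigrahy, K. Talwar, and U. Wieder, ``Lower bounds on near neighbor search via metric expansion,'' in \emph{Proc. FOCS}, 2010.
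\bibitem{li} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{jr} M. Jha and S. Raskhodnikova, ``Testing and reconstruction of Lipschitz functions with applications to data privacy,'' \emph{SIAM J. Comput.}, vol. 42, 2013.
\bibitem{lmv} J. Lange, C. Marcussen, and A. Vasilyan, ``Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions,'' arXiv:2611.27700, 2026.
\bibitem{jl} W. B. Johnson and J. Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol. 26, 1984.
\bibitem{lind} J. Lindenstrauss, ``On nonlinear projections in Banach spaces,'' \emph{Michigan Math. J.}, vol. 11, 1964.
\end{thebibliography}

\end{document}
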